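# One Universal Kernel Competes with All Robust Distance-Based Learning Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Christmann and Steinwart construct universal kernels on non-standard input spaces by mapping the inputs into a Hilbert space and applying a second kernel there. Universality yields consistent support vector machines (SVMs), but it leaves open whether another use of the same embedding needs far fewer samples. We address this question for the Laplace kernel, bounded embeddings, and convex Lipschitz losses. Suppose that an arbitrary method reaches some risk from $n$ samples while it sees the pairwise distances only up to adversarial errors of relative size $\tau$ and absolute size $\delta$. For every distribution, the SVM then comes within $\varepsilon$ of this risk from $O(n^{1+C/\tau^2}\ln n)$ samples, where the implied constant depends only on $\tau,\delta,\varepsilon$. Up to the value of $C$, the exponent cannot be improved in the underlying norm bound by any kernel, nor, for small $\tau$, in the sample bound by any learning method. For the hinge loss we also consider the regret against the Bayes risk under white input noise of level $\sigma$. On every subset of the unit ball, the same SVM comes within $\varepsilon$ of the minimax regret for $n$ samples from $O(n\sigma^{-2}\varepsilon^{-5})$ samples. Neither compactness nor smoothness is assumed.

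## 1 Introduction

When the inputs of a learning problem are distributions, signals, strings, or graphs, the usual first step is to choose a map $\rho$ from the input space $X$ into a Hilbert space $\mathcal H$. Often $\rho$ is given by a base kernel, so that only inner products and distances are accessible. Many methods can work with this information:

- nearest neighbor rules, local averages, and Lipschitz classifiers [17];
- methods that use the similarities to some landmarks as features for an arbitrary second learner [4];
- SVMs whose kernel is a function of $\langle\rho(x),\rho(x')\rangle$ or of $\|\rho(x)-\rho(x')\|$.

Christmann and Steinwart [7] gave the last option its theoretical basis. For compact $X$ and continuous injective $\rho$, they showed that Gaussian kernels and Taylor kernels with positive coefficients are universal. They expected the same for the Laplace kernel, and they named non-compact spaces and quantitative approximation as directions for further work.

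Much has been learned since. All non-constant continuous radial kernels on a separable Hilbert space are integrally strictly positive definite [24], which settles the qualitative question without compactness. Learning rates for distributional inputs are known under source conditions [23] and noise conditions [9]. On $\mathbb R^d$, Gaussian SVMs adapt to the box-counting dimension of the data, with bounds that still depend on $d$ [10]. Closest to our question are two results on the power of a single kernel. One Taylor kernel competes with all Lipschitz sigmoids of one linear functional [22], and one kernel on the hypercube competes with all Euclidean kernels, at a cost polynomial in the dimension [13].

These results concern a particular class of target functions or of kernels. They do not say how much is lost by handing the embedded data to an SVM instead of some entirely different method.

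*We bound this loss for one fixed kernel, for all distributions on the unit ball of $\mathcal H$, and for all competitors that tolerate errors in the distances, and we determine the order of the resulting exponent.* The main step is a quantitative counterpart of the Stone–Weierstraß argument in [7]. Every function of the distances to $n$ points can be approximated, to the extent that it is stable under such errors, with a norm that is polynomial in $n$. For random instead of adversarial perturbations, we show that the worst-case regret of the hinge loss SVM matches that of the best possible method with only a linear increase in the sample size.

The proofs represent a point by the region under the density of its noisy version. The inner product of two such regions is the known intersection kernel [12], and sampling from them is the rejection sampling used in communication complexity [11]. For white noise the regions are an infinite-dimensional relative of the ball hashing of [1]. It is also known that short protocols give small factorization norms [16], that $O(\tau^{-2}\ln n)$ bits suffice to estimate $n$ inner products [14], and that exponents of the form $1+O(\tau^{-2})$ govern the memory of fast near neighbor search [2, 15]. Our contribution is to realize such a scheme, at all scales at once, inside the function space of one standard kernel, and to derive comparison theorems with matching lower bounds.

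The results and three examples are presented in Section 2. Their limitations are discussed in Section 3, and Section 4 contains the proofs.

## 2 Main results

Let $\mathcal H$ be a separable Hilbert space with closed unit ball $B$, and let $\rho:X\to B$ be measurable. Methods based on $\rho$ see $x$ only through $\rho(x)$, so we consider distributions $\mathrm P$ on $B\times Y$, where $Y\subset\mathbb R$ is closed. We write $H$ for the reproducing kernel Hilbert space (RKHS) of the *Laplace kernel*

$$k(x,x'):=\exp(-\|x-x'\|),\qquad x,x'\in\mathcal H .$$

The letters $C$ and $c$ denote positive absolute constants whose values may change.

The loss $L:Y\times\mathbb R\to[0,\infty)$ is assumed to be measurable, convex and $1$-Lipschitz in its second argument, and to satisfy $L(y,0)\le1$. The risk of $f$ is $\mathcal R_{\mathrm P}(f):=\int L(y,f(x))\,d\mathrm P(x,y)$. The main example is the hinge loss $\max\{0,1-yt\}$ on $Y=\{-1,1\}$. For this loss, clipping $f$ to $[-1,1]$ does not increase the risk, and the risk of a clipped $f$ is twice the error of the randomized classifier with mean $f$.

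Given $\varepsilon\in(0,1/2]$ and a sample $D\sim\mathrm P^N$, the SVM is

$$f_D:=\arg\min_{f\in H}\ \frac{1}{\varepsilon N}\|f\|_H^2+\frac1N\sum_{i=1}^N L(y_i,f(x_i)). \tag{1}$$

Its only parameter is the desired accuracy $\varepsilon$.

Now fix tolerances $\tau>0$ and $\delta\in(0,1/2]$. We call $v$ *admissible* for a distance $d$ if $d\le v\le(1+\tau)d+\delta$. Given *prototypes* $z_1,\dots,z_n\in B$, let $U(x)$ be the set of all $v\in\mathbb R^n$ such that each $v_i$ is admissible for $\|x-z_i\|$.

**Theorem 2.1** *Let $z_1,\dots,z_n\in B$, let $F:\mathbb R^n\to[-1,1]$ be Borel measurable, and let $\varepsilon\in(0,1/2]$. Then there is an $h\in H$ with*

$$\inf_{v\in U(x)}F(v)-\varepsilon\ \le\ h(x)\ \le\ \sup_{v\in U(x)}F(v)+\varepsilon,\qquad x\in B, \tag{2}$$

*and*

$$\|h\|_H^2\le\Gamma:=\frac{C\,n}{\delta^2\varepsilon^2}\Big(\frac n\varepsilon\Big)^{C/\tau^2}\ln\frac n\varepsilon. \tag{3}$$

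Although $F$ is an arbitrary function of $n$ variables, the bound is polynomial in $n$, and its exponent tends to $1$ as $\tau$ grows. The absolute tolerance $\delta$ does not enter the exponent. Hence $F$ may use structure at all scales between $\delta$ and $1$.

A *distance-based method* with $n$ samples is a Borel map $\mathcal A:\mathbb R^{(n+1)\times(n+1)}\times Y^n\to[-1,1]$. It receives the distances among a test point $x_0$ and training points $x_1,\dots,x_n$, together with the training labels. Its *robust risk* is

$$\mathcal R^{\tau,\delta}_{\mathrm P}(\mathcal A):=\mathbb E\,\sup_V L\big(y_0,\mathcal A(V,y_1,\dots,y_n)\big).$$

Here $(x_0,y_0),\dots,(x_n,y_n)$ are independent with law $\mathrm P$, and $V$ ranges over the matrices whose entries $V_{ij}$ are admissible for $\|x_i-x_j\|$. Such suprema are universally measurable. There is no computational restriction on $\mathcal A$, and it may be designed with full knowledge of $\mathrm P$.

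**Theorem 2.2** *Let $N\ge\Gamma/\varepsilon^2$ with $\Gamma$ as in (3). Then for every distribution $\mathrm P$ on $B\times Y$ the SVM (1) satisfies:*

i) *For all $z_1,\dots,z_n\in B$ and all Borel $F:\mathbb R^n\to[-1,1]$,*

$$\mathbb E\,\mathcal R_{\mathrm P}(f_D)\le\int\sup_{v\in U(x)}L(y,F(v))\,d\mathrm P(x,y)+4\varepsilon .$$

ii) *For every distance-based method $\mathcal A$ with $n$ samples,*

$$\mathbb E\,\mathcal R_{\mathrm P}(f_D)\le\mathcal R^{\tau,\delta}_{\mathrm P}(\mathcal A)+4\varepsilon .$$

The next result shows that the exponent has the right order.

**Theorem 2.3** *Let $\mathcal H=\ell_2$, $\tau>0$, and $0<\delta\le\min\{\tau,1/4\}$. There is an $n_0(\tau)$ such that the following holds for $n\ge n_0(\tau)$.*

i) *For every kernel $k'$ on $B$ with $k'(x,x)\le1$, there are $n$ prototypes and a function $F$ such that every $h$ in the RKHS of $k'$ that satisfies (2) with $\varepsilon=1/4$ has squared norm at least $n^{1+c/\tau^2}$.*

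ii) *Let $\tau\le1/16$ and let $L$ be the hinge loss. Consider any learning method that uses at most $n^{c/\tau^2}$ samples, with exact access to the inputs. Then there are a distribution $\mathrm P$ and a distance-based method $\mathcal A$ with $n$ samples such that the expected risk of the former method is at least $\mathcal R_{\mathrm P}^{\tau,\delta}(\mathcal A)+1/5$.*

One might suspect that every universal kernel satisfies Theorem 2.2 with some larger $N$. This fails for the kernels constructed in [7]. Take the hinge loss and $\tau=\delta=1/10$. Given $N$, let $\mathrm P$ be uniform on $600N$ mutually orthogonal vectors, one third each of norm $1/3$, $2/3$, and $1$, with labels $1$, $-1$, and $1$, respectively.

With ten training points, the nearest neighbor of a test point $x$ is at distance $(\|x\|^2+1/9)^{1/2}$ with probability at least $0.95$. The three corresponding ranges of admissible values are disjoint, so a threshold rule has robust risk at most $1/10$. Now consider any expansion in $N$ sample points, with offset, of a Taylor kernel or of a Gaussian kernel of any width. On the unseen points it is a monotone function of $\|x\|$. Its hinge losses at the three norms therefore sum to at least $2$, and its risk exceeds $1/2$.

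We turn to random perturbations, for which the input space may be any measurable space $X$. A *noise model* is a family $(\mathrm Q_x)_{x\in X}$ of distributions on a standard Borel space $\Omega$ with jointly measurable densities $p_x(\omega)$ with respect to a $\sigma$-finite measure $\mathrm Q$. We define the Bayes risk of the noisy problem and the intersection kernel by

$$\mathcal R^{\mathrm Q}_{\mathrm P}:=\inf_{G:\Omega\to[-1,1]}\iint L(y,G(\omega))\,d\mathrm Q_x(\omega)\,d\mathrm P(x,y),\qquad k_{\mathrm Q}(x,x'):=\int\min\{p_x,p_{x'}\}\,d\mathrm Q,$$

where $G$ ranges over the measurable functions. The *regret* of a learning method is the supremum, over all $\mathrm P$ on $X\times Y$, of its expected risk minus $\mathcal R^{\mathrm Q}_{\mathrm P}$. The method itself is trained and tested on clean inputs, as in smoothed agnostic learning [6]. Let $r_n^*$ be the infimum of the regret over all methods with $n$ samples. These methods may depend on $X$ and on the noise model.

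For a distribution $\mu$ on $X$, draw $x_1,\dots,x_M$ independently from $\mu$, and then $\omega\sim\mathrm Q_{x_1}$. Let $\pi_M(\mu)$ be the probability that $p_{x_1}(\omega)>p_{x_i}(\omega)$ for all $i\ge2$. This is the probability of decoding a random code of size $M$ correctly.

Finally, *white noise of level $\sigma$* is the following model. We identify $\mathcal H$ with a closed subspace of $\ell_2$, and let $\mathrm Q_x$ be the law of $x+\sigma g$ on $\mathbb R^{\mathbb N}$, where $g$ has independent standard normal coordinates.

**Theorem 2.4** *Let $L$ be the hinge loss, $\varepsilon\in(0,1/2]$, and $n,M\in\mathbb N$.*

i) *For every noise model and every $\mu$ we have $r_n^*\ge\pi_M(\mu)-n/M$.*

ii) *For every noise model, the SVM (1) with kernel $k_{\mathrm Q}$ and $N\ge M\varepsilon^{-3}$ satisfies, for all $\mathrm P$,*

$$\mathbb E\,\mathcal R_{\mathrm P}(f_D)\le\mathcal R^{\mathrm Q}_{\mathrm P}+\pi_M(\mathrm P_X)+4\varepsilon. \tag{4}$$

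*In particular, its regret is at most $r_n^*+5\varepsilon$ if $N\ge2n\varepsilon^{-4}$.*

iii) *For $X\subset B$ and white noise of level $\sigma\in(0,1]$, the SVM with the Laplace kernel and $N\ge CM\sigma^{-2}\varepsilon^{-4}$ satisfies (4) with $5\varepsilon$ in place of $4\varepsilon$. In particular, its regret is at most $r_n^*+6\varepsilon$ if $N\ge Cn\sigma^{-2}\varepsilon^{-5}$.*

The SVM in iii) knows neither $X$ nor $\sigma$, and the ratio $N/n$ does not depend on $X$. We now apply the results in three situations.

**Example 1: probability measures as inputs.**
Let $\rho$ be the mean embedding of a measurable kernel that is bounded by $1$ and has a separable RKHS. Then $\|\rho(\nu)-\rho(\nu')\|$ is the maximum mean discrepancy (MMD). By Theorem 2.2, the SVM with kernel $\exp(-\mathrm{MMD}(\nu,\nu'))$ competes with the robust risk of every method based on MMD values. The underlying sample space need not be compact.

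Alternatively, let $X$ be a family of distributions with jointly measurable densities on a standard Borel space, and let $\mathrm Q_\nu:=\nu^{\otimes m}$. Then $\mathcal R^{\mathrm Q}_{\mathrm P}$ is the risk of the best classifier for bags of $m$ draws. The kernel of Theorem 2.4 ii) is one minus the total variation distance between $\nu^{\otimes m}$ and $\nu'^{\otimes m}$.

**Example 2: arbitrary computations on inner products.**
Let $w_1,\dots,w_n\in B$ and $\gamma\in(0,1]$. Consider a predictor $\Psi(\langle w_1,x\rangle,\dots,\langle w_n,x\rangle)$ with Borel $\Psi:\mathbb R^n\to[-1,1]$. This covers oblique decision trees and networks of any depth with $n$ units in the first layer. Take the prototypes $0,w_1,\dots,w_n$ and $\tau=\delta=\gamma/8$. For admissible $(v_0,\dots,v_n)$, the number $(v_0^2+\|w_i\|^2-v_i^2)/2$ is within $\gamma$ of $\langle w_i,x\rangle$.

Hence $(n/\varepsilon)^{C/\gamma^2}$ samples suffice for the SVM to come within $4\varepsilon$ of the risk of every such predictor, evaluated under worst-case errors $\gamma$ in the inner products. Random projections [3] followed by a histogram rule give a bound of similar form. Here it is achieved by an ordinary SVM that knows neither $n$ nor $\gamma$.

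**Example 3: signals in white noise.**
Let $X=B\subset L_2([0,1])$. The decoding regions of a code are disjoint, so for all $\beta$,

$$\pi_M(\mu)\le\sup_{x\in B}\mathrm Q_x(\ln p_x>\beta)+e^\beta/M,$$

where the densities are taken with respect to $\mathrm Q_0$. Under $\mathrm Q_x$, the variable $\ln p_x$ is normal with mean $u^2/2$ and variance $u^2$, where $u=\|x\|/\sigma$. Thus $\pi_M(\mu)\le2\varepsilon$ as soon as

$$M\ge\varepsilon^{-1}\exp\Big(\frac1{2\sigma^2}+\frac{\sqrt{2\ln(1/\varepsilon)}}{\sigma}\Big).$$

Conversely, fix $\eta>0$ and let $\ln M\le(1-\eta)/(2\sigma^2)$. If $\mu$ is uniform on a sufficiently large orthonormal set, then $\pi_M(\mu)\to1$ as $\sigma\to0$, because the maximum of $M$ standard normal variables is at most $\sqrt{2\ln M}+O(1)$ in probability. So the sample size needed for a fixed small regret is $\exp((1+o(1))/(2\sigma^2))$, and the Laplace SVM attains it, including the constant $1/2$. For smaller signal classes, such as the smoothed signals in [7, Example 3], Theorem 2.4 iii) applies with the correspondingly smaller $r_n^*$.

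## 3 Discussion

Once a bounded embedding has been chosen, no distance-based method with fixed positive error tolerances has more than a polynomial advantage in sample size over the Laplace SVM. This property is stronger than universality, and it requires no compactness.

The results have limits. Some robustness of the competitor is necessary, since the exponent in Theorem 2.3 ii) diverges as $\tau\to0$. The SVM itself uses exact distances. For large $\tau$, our lower bound concerns RKHS norms and not the sample size of arbitrary methods. The comparison with $r_n^*$ is between worst cases over $\mathrm P$, whereas Theorem 2.2 and (4) hold for each $\mathrm P$. Finally, our constant $C$ in the exponent is large. Finding the exact exponent as a function of $\tau$ remains open.

## 4 Proofs

We use two standard facts. First, $f$ lies in the RKHS of a kernel $\kappa$ and has squared norm at most $M$ if and only if $M\kappa(x,x')-f(x)f(x')$ is a kernel [19, Theorem 3.11]. Second, for kernels bounded by $1$, the stability bound for regularized risk minimization ([5], [21, Corollary 13.8]) states that regularization parameter $\lambda$ gives expected risk at most $\mathcal R_{\mathrm P}(h)+\lambda\|h\|^2+2/(\lambda N)$ for every $h$ in the RKHS. For (1) this reads

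$$\mathbb E\,\mathcal R_{\mathrm P}(f_D)\le\mathcal R_{\mathrm P}(h)+\frac{\|h\|^2}{\varepsilon N}+2\varepsilon. \tag{5}$$

Given a noise model, let $\mathfrak m$ be the product of $\mathrm Q$ and Lebesgue measure on $\Omega\times(0,\infty)$, and put

$$S_x:=\{(\omega,\zeta):\zeta\le p_x(\omega)\}.$$

Then $\mathfrak m(S_x)=1$ and $\mathfrak m(S_x\cap S_{x'})=k_{\mathrm Q}(x,x')$. Hence $x\mapsto\mathbf 1_{S_x}\in L_2(\mathfrak m)$ is a feature map of $k_{\mathrm Q}$. Under the probability measure $\mathfrak m|_{S_x}$, we have $\omega\sim\mathrm Q_x$, and $\zeta/p_x(\omega)$ is uniform on $(0,1)$ and independent of $\omega$.

For white noise we take $\mathrm Q:=\mathrm Q_0$ and write $\mathfrak m_\sigma$ and $S_x^\sigma$. By the Cameron–Martin formula,

$$p_x(\omega)=\exp\Big(\sigma^{-2}\sum_ix_i\omega_i-\frac{\|x\|^2}{2\sigma^2}\Big),\qquad x\in\mathcal H,$$

where the series converges almost surely. We call $\phi(z):=\ln(p_z(\omega)/\zeta)$ the *score* of $z\in\mathcal H$.

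**Lemma 4.1** *Let $x,z\in\mathcal H$, $r:=\|x-z\|$, and $u:=r/\sigma$.*

i) *For all $\Lambda\in\mathbb R$ we have $\mathfrak m_\sigma(\phi(z)\ge-\Lambda)=e^\Lambda$.*

ii) *Under $\mathfrak m_\sigma|_{S_x^\sigma}$ we have $\phi(z)=E+uZ-u^2/2$, where $Z$ is standard normal, and $E$ is standard exponential and does not depend on $z$.*

iii) *We have $\mathfrak m_\sigma(S^\sigma_x\cap S^\sigma_z)=\kappa_\sigma(r)$, where*

$$\kappa_\sigma(r):=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{r^2}{8\sigma^2\sin^2\theta}\Big)d\theta\ \ge\ 1-\frac r\sigma .$$

**Proof:** The measure in i) equals $\int e^\Lambda p_z\,d\mathrm Q=e^\Lambda$. For ii), put $E:=\phi(x)$ and $\omega=x+\sigma g$. Then $\ln(p_z/p_x)=\sigma^{-1}\sum_i(z_i-x_i)g_i-u^2/2$. For iii), we may assume $r>0$. The last formula gives

$$\int\min\{p_x,p_z\}\,d\mathrm Q=\mathrm Q_x(p_z\ge p_x)+\mathrm Q_z(p_x>p_z)=2\Pr(Z\ge u/2)\ge1-u.$$

The integral representation is Craig's formula for the normal tail [8]. ∎

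The next lemma moves functions built from several noise levels into $H$.

**Lemma 4.2** *Let $\sigma_1,\dots,\sigma_j\in(0,1]$, $s:=\sum_l1/\sigma_l$, $\mathfrak m:=\bigotimes_l\mathfrak m_{\sigma_l}$, and $S_x:=\prod_lS_x^{\sigma_l}$. Let $G$ be measurable with $|G|\le2$ and $\mathfrak m(G\ne0)\le M$, and put $f(x):=\int_{S_x}G\,d\mathfrak m$. Then for every $\varepsilon\in(0,1]$ there is an $h\in H$ with $|h-f|\le\varepsilon$ on $B$ and $\|h\|_H^2\le Cs^2M/\varepsilon$.*

**Proof:** By Lemma 4.1, $\mathfrak m(S_x\cap S_{x'})=\kappa(\|x-x'\|)$, where $\kappa:=\prod_l\kappa_{\sigma_l}$ satisfies $1-\kappa(r)\le sr$. Moreover, $\kappa(r)=\int e^{-tr^2}d\nu(t)$ for a probability measure $\nu$ on $[1/8,\infty)$, since this holds for each factor. Choosing $r=t^{-1/2}$ gives

$$\nu([t,\infty))\le2st^{-1/2}. \tag{6}$$

The function $f$ has squared norm at most $4M$ in the RKHS of $\kappa$, and

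$$|f(x)-f(x')|\le2\,\mathfrak m(S_x\triangle S_{x'})\le4s\|x-x'\|.$$

Put $\eta:=\varepsilon/(8s)\le1$ and

$$h(x):=\frac1\eta\int_0^\eta f(e^\theta x)\,d\theta,\qquad\bar\kappa(r):=\frac1\eta\int_0^\eta\kappa(e^\theta r)\,d\theta .$$

For $x\in B$ we have $\|e^\theta x-x\|\le2\eta$, and hence $|h(x)-f(x)|\le\varepsilon$. For finitely many $x_i\in\mathcal H$ and $\alpha_i\in\mathbb R$, Jensen's inequality gives

$$\Big(\sum_i\alpha_ih(x_i)\Big)^2\le4M\sum_{i,i'}\alpha_i\alpha_{i'}\bar\kappa(\|x_i-x_{i'}\|).$$

The mixing measure of $\bar\kappa$ has the density $\nu([e^{-2\eta}t,t])/(2\eta t)$. This vanishes for $t<1/8$ and is at most $3s\eta^{-1}t^{-3/2}$ by (6). On the other hand,

$$e^{-r}=\frac1{2\sqrt\pi}\int_0^\infty e^{-tr^2}\,t^{-3/2}e^{-1/(4t)}\,dt,$$

and $e^{-1/(4t)}\ge e^{-2}$ for $t\ge1/8$. Thus $Cs\eta^{-1}k-\bar\kappa$ is a nonnegative mixture of Gaussian kernels, and so it is a kernel. It follows that $\|h\|_H^2\le CMs/\eta$. ∎

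***Proof of Theorem 2.1:*** It suffices to prove (2) with $31\varepsilon$ in place of $\varepsilon$, since replacing $\varepsilon$ by $\varepsilon/31$ changes only $C$. Put

$$a:=2\sqrt{\ln(n/\varepsilon)},\qquad a_0:=\sqrt{2\ln(1/\varepsilon)},\qquad b:=1+8a/\tau,\qquad\Lambda:=b^2+a_0b,$$

so that $1\le a_0\le a$. Let $\Delta_j:=2^{1-j}$ for $j\ge0$, let $J$ be the first index with $\Delta_J\le\delta$, and let $\sigma_j:=\Delta_j/(4a)$ for $1\le j\le J$. We work on the product of the spaces belonging to the noise levels $\sigma_1,\dots,\sigma_J$, and we write $\phi_j$ for the score at level $j$.

*Step 1: the construction.* Define estimates $v^{(j)}\in\mathbb R^n$ of the distance vector by

$$v^{(0)}_i:=2,\qquad v_i^{(j)}:=\sigma_j\Big(\sqrt{2\max\{0,-\phi_j(z_i)\}}+3a\Big),\quad j\ge1.$$

For $1\le j\le J$ let

$$A_j:=\big\{\text{there is an } i \text{ with }\phi_l(z_i)\ge-2^{-(j-l)/2}\Lambda\text{ for all }l=1,\dots,j\big\}.$$

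Then $A_1\supset\dots\supset A_J$. The set $A_j$ depends only on the first $j$ levels. Since $\sum_{q\ge0}2^{-q/2}\le4$, Lemma 4.1 i) shows that its measure in the product of these levels is at most $M:=ne^{4\Lambda}$.

Let $j^*$ be the largest $j$ for which $A_j$ holds, and let $j^*:=0$ if there is none. Then

$$F(v^{(j^*)})=F(v^{(0)})+\sum_{j=1}^JG_j,\qquad G_j:=\mathbf 1_{A_j}\big(F(v^{(j)})-F(v^{(j-1)})\big). \tag{7}$$

Let $\Pr_x$ be the product of the probability measures $\mathfrak m_{\sigma_j}|_{S_x^{\sigma_j}}$, with expectation $\mathbb E_x$. We define $f(x):=\mathbb E_xF(v^{(j^*)})$.

*Step 2: for each $x\in B$ we have $\Pr_x(v^{(j^*)}\notin U(x))\le14\varepsilon$.* Put $d_i:=\|x-z_i\|$ and $r:=\min_id_i$. By Lemma 4.1 ii),

$$\phi_j(z_i)=E_j+u_{ji}Z_{ji}-u_{ji}^2/2,\qquad u_{ji}:=d_i/\sigma_j.$$

Call a level $j\ge1$ *accurate* if $E_j\le a^2/2$ and $|Z_{ji}|\le a$ for all $i$. This fails with probability at most $(n+1)e^{-a^2/2}$. At an accurate level, with $u:=u_{ji}$,

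$$u^2-2au-a^2\le-2\phi_j(z_i)\le(u+a)^2 .$$

The left side is at least $(u-3a)^2$ when $u\ge3a$. Therefore

$$u-3a\le\sqrt{2\max\{0,-\phi_j(z_i)\}}\le u+a,\qquad\text{and so}\qquad d_i\le v_i^{(j)}\le d_i+\Delta_j. \tag{8}$$

The last two inequalities always hold for $j=0$.

Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $r\le b\sigma_j$, and let $j_0:=0$ if there is none. If $j_0<J$, then $r>b\sigma_{j_0+1}\ge\Delta_{j_0}/\tau$. If $j_0=J$, then $\Delta_{j_0}\le\delta$. In both cases

$$\Delta_j\le\tau r+\delta\qquad\text{for all }j\ge j_0. \tag{9}$$

We first bound $j^*$ from below. Suppose $j_0\ge1$, and fix an $i$ with $d_i=r$. With probability at least $1-\sum_{q\ge0}\varepsilon^{2^q}\ge1-2\varepsilon$, we have $Z_{j_0-q,i}\ge-2^{q/2}a_0$ for all $0\le q<j_0$. Since $u_{j_0-q,i}\le2^{-q}b$, this implies

$$\phi_{j_0-q}(z_i)\ge-2^{-q/2}a_0b-4^{-q}b^2/2\ge-2^{-q/2}\Lambda .$$

Hence $A_{j_0}$ holds, and $j^*\ge j_0$.

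Next put $j_1:=\min\{J,\ j_0+1+\lceil\log_2(5a)\rceil\}$. There are at most $6a$ levels from $j_0$ to $j_1$. All those with $j\ge1$ are accurate, except with probability at most

$$12\,an\,e^{-a^2/2}\le12\,n\,e^{-a^2/4}=12\varepsilon.$$

On this event $j^*\le j_1$. Indeed, if $j_1<J$, then $u_{j_1i}>5ab$ for all $i$. By (8),

$$\sqrt{2\max\{0,-\phi_{j_1}(z_i)\}}>2ab\ge\sqrt{2\Lambda}\qquad\text{for all } i,$$

so $A_{j_1}$ fails.

With probability at least $1-14\varepsilon$, both (8) and (9) therefore apply to $j=j^*$. Since $r\le d_i$, they give $v^{(j^*)}\in U(x)$. As $|F|\le1$, it follows that $f$ satisfies (2) with $28\varepsilon$ in place of $\varepsilon$.

*Step 3: the norm.* By (7), $f=F(v^{(0)})+\sum_{j=1}^Jf_j$ with $f_j(x):=\mathbb E_xG_j$. Each $f_j$ has the form required in Lemma 4.2, with the $M$ of Step 1 and with

$$s\le8a/\Delta_j\le16a\,2^{j-J}/\delta .$$

To treat the constant term, we use the single noise level $1$ and set

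$$f_0(x):=F(v^{(0)})\ \mathfrak m_1\big(S_x^1\cap\{\phi(0)\ge-a_0-1/2\}\big).$$

Lemma 4.1 ii) gives $|f_0-F(v^{(0)})|\le\varepsilon$ on $B$. Since $e^{a_0+1/2}\le M$, the same bounds on $M$ and $s$ are valid for $j=0$.

For $0\le j\le J$, let $h_j$ be obtained from $f_j$ by Lemma 4.2 with accuracy $2^{j-J}\varepsilon$. Then

$$\|h_j\|_H^2\le\frac{Ca^2M\,2^{j-J}}{\delta^2\varepsilon}.$$

The sum $h:=\sum_jh_j$ satisfies $|h-f|\le3\varepsilon$ on $B$ and $\|h\|_H^2\le Ca^2M/(\delta^2\varepsilon)$. Finally, $4\Lambda\le12b^2+a_0^2/2$ and $b^2\le2+128a^2/\tau^2$. Hence $M\le Cn\varepsilon^{-1}(n/\varepsilon)^{C/\tau^2}$, which gives (3). ∎

***Proof of Theorem 2.2:*** Let $h$ be as in Theorem 2.1. Since $L(y,\cdot)$ is convex and $1$-Lipschitz, (2) implies

$$L(y,h(x))\le\sup_{v\in U(x)}L(y,F(v))+\varepsilon.$$

Now i) follows from (5).

For ii), fix a training sample of $\mathcal A$ and take its inputs as prototypes. Let $V(v)$ be the matrix that contains the exact training distances, has $V_{00}=0$, and has $v$ in the rest of row and column $0$. Put $F(v):=\mathcal A(V(v),y_1,\dots,y_n)$. If $v\in U(x_0)$, then $V(v)$ is one of the matrices in the definition of the robust risk. Applying i) and averaging over the training sample of $\mathcal A$ proves ii). ∎

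***Proof of Theorem 2.3:*** *Part i) for $\tau\le1/16$.* Put $s:=\lfloor1/(64\tau^2)\rfloor\ge4$, and take the unit vectors $e_1,\dots,e_n$ as prototypes. For each $s$-element set $I\subset\{1,\dots,n\}$ let

$$x_I:=\frac1{2\sqrt s}\sum_{i\in I}e_i .$$

Then $\|x_I-e_i\|^2$ equals $5/4-s^{-1/2}$ for $i\in I$, and $5/4$ otherwise. The two distances differ by at least $(5s)^{-1/2}>3\tau$, while an admissible error is at most $\tau\sqrt{5/4}+\delta<3\tau$. Hence

$$I=\{i:v_i<\sqrt{5/4}\}\qquad\text{for all }v\in U(x_I). \tag{10}$$

For arbitrary signs $y_I$, there is thus an $F$ that equals $y_I$ on $U(x_I)$ for all $I$.

Let $\Phi$ be the canonical feature map of $k'$, and let $K:=\binom ns$. Averaging over random signs shows that some choice satisfies $\|\sum_Iy_I\Phi(x_I)\|^2\le K$. For this choice, (2) gives

$$3K/4\le\sum_Iy_Ih(x_I)\le\|h\|\sqrt K .$$

For large $n$ we obtain $\|h\|^2\ge n^{s-1}\ge n^{1+s/2}$.

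*Part i) for $\tau>1/16$.* We use Fourier analysis on the cube, in the manner of the hashing lower bound of [18]. Let $q:=\lfloor\log_2n\rfloor$ and $d:=6q$. We identify $x\in\{-1,1\}^d$ with $x/\sqrt d\in B$, and we multiply such vectors coordinatewise. By the Gilbert–Varshamov bound, for large $n$ there is a subgroup $Z$ with $2^q$ elements and minimum Hamming distance at least $d/4$. Distinct elements of $Z$ are then at Euclidean distance at least $1$.

For $w\in\{-1,1\}^d$ and $y\in\{-1,1\}^Z$, take the prototypes $wz$, $z\in Z$, with repetitions so that there are $n$ of them. Let $F(v)$ be the sign $y_z$ belonging to the first smallest coordinate of $v$. Put $r_0:=1/(4+2\tau)$. If $\|x-wz\|\le r_0$, then $F=y_z$ on $U(x)$, because $(1+\tau)r_0+\delta<1-r_0$.

Suppose that for all $(w,y)$ some $h$ with $\|h\|\le R$ satisfies (2) with $\varepsilon=1/4$. Let $\xi\in\{-1,1\}^d$ have independent coordinates, each equal to $-1$ with probability $\eta:=r_0^2/40$, and put $\bar h(z):=\mathbb E\,h(wz\xi)$. By Markov's inequality, $\|wz\xi-wz\|\le r_0$ with probability at least $9/10$. Since $|h|\le5/4$ on $B$, we get $y_z\bar h(z)\ge1/2$.

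Equip $\mathbb R^Z$ with the inner product $\langle\cdot,\cdot\rangle_Z$ of the uniform distribution. Let $\Pi$ be the orthogonal projection onto the span of the characters $\chi_I(x):=\prod_{i\in I}x_i$ with $|I|\le d/100$. The entropy bound for binomial sums shows that $\Pi$ has rank at most $2^{0.081d}\le2^{q/2}$. Put $y':=y-\Pi y$. For independent uniform $w$ and $y$, and for large $n$,

$$\mathbb E\langle y',\bar h\rangle_Z\ge\frac12-\frac54\,\mathbb E\|\Pi y\|_Z\ge\frac12-\frac54\,2^{-q/4}\ge\frac13 . \tag{11}$$

On the other hand, $\langle y',\bar h\rangle_Z=\langle h,\psi\rangle$ with $\psi:=2^{-q}\sum_zy'_z\,\mathbb E_\xi\Phi(wz\xi)$. The averaged kernel $\mathbb E_wk'(wx,wx')$ is translation invariant on the cube. It therefore equals $\sum_Ic_I\chi_I(x)\chi_I(x')$ with $c_I\ge0$ and $\sum_Ic_I\le1$. Consequently,

$$\mathbb E_w\|\psi\|^2=\sum_Ic_I(1-2\eta)^{2|I|}\langle y',\chi_I\rangle_Z^2 .$$

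The terms with $|I|\le d/100$ vanish, and $\mathbb E_y\langle y',\chi_I\rangle_Z^2\le2^{-q}$ for all $I$. Hence $\mathbb E\|\psi\|^2\le2^{-q}e^{-\eta d/25}$. Together with (11), this gives

$$R^2\ge2^qe^{\eta d/25}/9>n^{1+\eta/4}$$

for large $n$. Since $\eta\ge c/\tau^2$ for $\tau>1/16$, part i) follows.

*Part ii).* Let $m:=\lfloor n^{1/4}\rfloor$. We use the points $x_I$ from above, now for the $K:=\binom ms$ subsets $I\subset\{1,\dots,m\}$ of size $s$. Given signs $y=(y_I)$, define $\mathrm P_y$ as follows. With probability $1/2$ the input is a uniformly chosen $x_I$, with label $y_I$. Otherwise it is a uniformly chosen $e_i$, $i\le m$, whose label is $1$ with probability $i/m$.

Consider a sample of size $n$. By Hoeffding's inequality, with probability tending to $1$, every $e_i$ occurs at least $m^3/4$ times and its frequency of the label $1$ is within $1/(3m)$ of $i/m$. On this event a distance-based method can decode every admissible matrix:

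- A point is one of the $e_i$ exactly if its row contains an entry of at least $\sqrt2$. Indeed, all distances involving an $x_I$ are at most $\sqrt{5/4}$, and $(1+\tau)\sqrt{5/4}+\delta<\sqrt2$.
- Two such points coincide exactly if their entry is less than $\sqrt2$, and the label frequencies then reveal their indices.
- If the test point is some $x_I$, then (10) reveals $I$.

So a method $\mathcal A_y$ that knows $y$ can return the Bayes decision. Its robust risk exceeds the Bayes risk by $o(1)$, uniformly in $y$.

Now take any method with at most $K/2$ samples, and let $y$ be uniform. With probability at least $1/4$, the test point is an $x_I$ outside the sample. In this case the conditional expected hinge loss is at least $1$, while the Bayes decision has loss $0$. Thus the expected excess risk is at least $1/4$ for some $y$. Since $K/2\ge n^{s/5}$ for large $n$, the assertion follows. ∎

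***Proof of Theorem 2.4:*** *Part i).* Draw $x_1,\dots,x_M$ independently from $\mu$, draw independent uniform signs $y_1,\dots,y_M$, and let $\mathrm P$ be uniform on the $M$ pairs $(x_i,y_i)$. With probability at least $1-n/M$, the index of a test pair does not occur in a sample of size $n$. Every method therefore has an average risk of at least $1-n/M$.

Define $G(\omega):=y_i$ if $p_{x_i}(\omega)$ is strictly larger than all other $p_{x_j}(\omega)$, and $G(\omega):=0$ if there is no such $i$. The hinge loss equals $1-yt$ on $[-1,1]$ and the signs are independent, so the average noisy risk of $G$ is $1-\pi_M(\mu)$. Subtracting proves i).

*Part ii).* Put $\mu:=\mathrm P_X$ and

$$w(\omega,\zeta):=\mu(\{x':\zeta\le p_{x'}(\omega)\}),\qquad q(x,\omega):=\mu(\{x':p_{x'}(\omega)\ge p_x(\omega)\}).$$

The second quantity is the pairwise error probability of random coding, see [20]. By Fubini's theorem $\int w\,d\mathfrak m=1$, so the set $A:=\{w\ge\varepsilon/M\}$ satisfies $\mathfrak m(A)\le M/\varepsilon$.

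For $x\sim\mu$ and $\omega\sim\mathrm Q_x$ we have

$$\pi_M(\mu)=\mathbb E(1-q)^{M-1}\ge(1-\varepsilon)\Pr(q<\varepsilon/M).$$

Moreover, $q(x,\omega)\le w(\omega,\zeta)$ whenever $(\omega,\zeta)\in S_x$. Hence

$$\int\mathfrak m(S_x\setminus A)\,d\mu(x)\le\Pr(q<\varepsilon/M)\le\pi_M(\mu)+\varepsilon. \tag{12}$$

Given a measurable $G:\Omega\to[-1,1]$, define $f(x):=\int_{S_x\cap A}G(\omega)\,d\mathfrak m$. This function has squared norm at most $M/\varepsilon$ in the RKHS of $k_{\mathrm Q}$. It differs from $\int G\,d\mathrm Q_x$ by at most $\mathfrak m(S_x\setminus A)$. Jensen's inequality, the Lipschitz property of $L$, and (12) give

$$\mathcal R_{\mathrm P}(f)\le\iint L(y,G(\omega))\,d\mathrm Q_x(\omega)\,d\mathrm P(x,y)+\pi_M(\mu)+\varepsilon .$$

Applying (5) and taking the infimum over $G$ proves (4). For the regret bound, choose $M:=\lceil n/\varepsilon\rceil\le2n/\varepsilon$. Then $\pi_M(\mu)\le r_n^*+\varepsilon$ by i).

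*Part iii).* Apply Lemma 4.2, with the single noise level $\sigma$, to the function $f$ just constructed. This yields an $h\in H$ with $\mathcal R_{\mathrm P}(h)\le\mathcal R_{\mathrm P}(f)+\varepsilon$ and $\|h\|_H^2\le CM\sigma^{-2}\varepsilon^{-2}$. Both assertions now follow from (5) and i), as in part ii). ∎
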